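# Uniform Screening and the Largest Wavelet Scale of Quantum Coulomb Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coulomb energy of a molecule is a sum of quadratic wavelet invariants, one per dyadic scale. The known truncation error is quadratic in the number of atoms, so the largest scale has to grow with the molecule. We determine what is needed for the exact many-electron ground state. In a connected molecule of any size, the scales beyond $2^J$ carry an energy $O(1/J)$ per atom. This rate is optimal when nuclear charges may be any positive reals. It becomes exponential for sheets and solids, and there is no decay without connectivity. The proof rests on a screening theorem whose constant depends neither on the number of nuclei, nor on their charges, nor on their positions. The same theorem bounds the ionization energy and the electron affinity of every neutral molecule by one absolute constant.

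## 1 Introduction

An energy regression can be transferred from small molecules to large ones only if its dictionary need not grow with the molecule. Hirn, Mallat and Poilvert [7, Section 8.2] expanded the Coulomb energy of a charge distribution $\rho$ over quadratic wavelet invariants. They showed that discarding the scales beyond $2^J$ costs $O(2^{-J})\|\rho\|_1^2$. For $K$ atoms this is of order $2^{-J}K^2$, so a fixed accuracy per atom requires $J$ to increase with $K$.

That estimate applies to general charge distributions. The one that matters in chemistry consists of the nuclei and the ground state electrons, and these electrons screen. We ask whether, for the exact ground state, $J$ can be chosen independently of $K$, and how large it must then be. For an accuracy $\epsilon$ per atom, Section 4 finds three regimes:

1. **Connected molecules:** $J=O(1/\epsilon)$ suffices, and chains can require this many scales.
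2. **Sheets and solids:** $J=O(|\log\epsilon|)$ suffices.
3. **Disconnected systems:** no $J$ works for all sizes.

The upper bounds hold for all charges, whose size only adds a logarithmic term to $J$. The examples behind the lower bounds use non-integer charges.

The main difficulty is to bound the electrostatic potential of a correlated ground state. Screening in large quantum systems has mostly been used in an averaged form, to construct thermodynamic limits [2, 6, 8]. Pointwise bounds are classical in Thomas–Fermi–von Weizsäcker theory, where a maximum principle compares the potential with a power of the density [1, 3, 13]. They have recently been obtained with Dirac exchange as well [4]. These arguments use a closed equation for the density, which the Schrödinger problem does not provide.

Bounds that are uniform in the nuclear charge belong to the ionization conjecture. Seco, Sigal and Solovej [12] bounded the ionization energy of an atom by a power of its charge, and Solovej [14] obtained a uniform bound in Hartree–Fock theory. For the Schrödinger operator, a recent preprint of OpenAI [10] proves that $K$ nuclei of charge at least one bind at most $\sum_k z_k+CK$ electrons. It also places the ionization energy of a neutral *atom* between two absolute positive constants. Its proof uses conditional Thomas–Fermi comparisons, and contains one-sided field estimates related to Lemma 2 below.

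Section 3 bounds the potential from both sides, and the ionization energy from above, for *all molecules*, with no dependence on $K$. It does not use [10]. The method is a maximum principle for operator inequalities, in which the position of a test charge and the electronic state are optimized together. It is modelled on the maximum principle of [1, 13]. Averaging a charge over a ball is borrowed from the classical Coulomb gas, where it appears in Lieb's separation argument and in Thoma's isotropic averaging [15]. Controlling neighbor distances by kinetic energy goes back to Dyson and Lenard [5].

## 2 Ground State Charges and Wavelet Invariants

### 2.1 Many-Electron Ground States

A molecule is a family $x=\{r_k,z_k\}_{k\le K}$ of distinct positions $r_k\in\mathbb R^3$ and real charges $z_k>0$. Let $\rho_{\rm n}=\sum_k z_k\delta_{r_k}$ and $V=\rho_{\rm n}*|u|^{-1}$. The Hamiltonian

$$H_N=\sum_{j=1}^N\Big(-\tfrac12\Delta_j-V(u_j)\Big)+\sum_{i<j}\frac1{|u_i-u_j|}$$

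acts on antisymmetric functions of $N$ electrons with two spin states. Let $E_N$ be the bottom of its spectrum, with $E_0=0$, and let $I_N=E_{N-1}-E_N\ge0$.

We use the following classical facts [9, 11]. If $I_N>0$, a ground state exists by the HVZ theorem, and its electronic mass outside a ball decays exponentially with the radius. By Zhislin's theorem, $I_N>0$ for a *neutral* molecule, meaning $N=\sum_k z_k$. In that case $I_N$ is the ionization energy and $I_{N+1}$ is the electron affinity. We write $\rho_0$ for the density of any normalized ground state, and $\rho=\rho_{\rm n}-\rho_0$.

Operator inequalities are meant as quadratic forms on antisymmetric $H^1$ functions, and $\langle A\rangle_\Psi=\langle\Psi,A\Psi\rangle$. Let $\theta_\alpha(u_1,\dots,u_N)$ be real Lipschitz functions with $\int\theta_\alpha^2\,d\alpha=1$ on the support of $\Psi$, where $\alpha$ may be discrete or continuous. The IMS formula is

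$$\langle H_N\rangle_\Psi=\int\langle H_N\rangle_{\theta_\alpha\Psi}\,d\alpha-\frac12\Big\langle\int|\nabla\theta_\alpha|^2d\alpha\Big\rangle_\Psi .\tag{1}$$

It holds whether or not the $\theta_\alpha$ are symmetric. We also use Newton's theorem: the mean of $|\cdot-u|^{-1}$ over the sphere of center $y$ and radius $s$ is $1/\max(|y-u|,s)$.

Constants $C$ and $c$ are absolute unless stated otherwise.

### 2.2 Coarse Scale Energy

Let $\psi_{j,\theta}(u)=2^{-3j}\psi(2^{-j}r_\theta^{-1}u)$, where $r_\theta$ is a rotation. As in [7], we assume that

$$\sum_{j\in\mathbb Z}2^{2j}\int|\hat\psi(2^jr_\theta^{-1}\omega)|^2\,d\theta=|\omega|^{-2},$$

and that $\hat\psi$ is supported in an annulus. After shifting the index $j$, the annulus is $c_0\le|\omega|\le1$. A regression restricted to the scales $j<J$ omits the energy

$$T_J=4\pi\sum_{j\ge J}2^{2j}\iint|\rho*\psi_{j,\theta}(u)|^2\,du\,d\theta .$$

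By the Plancherel formula,

$$\int_{|\omega|\le c_02^{-J}}\frac{|\hat\rho(\omega)|^2}{|\omega|^2}\,d\omega\ \le\ 2\pi^2\,T_J\ \le\int_{|\omega|\le2^{-J}}\frac{|\hat\rho(\omega)|^2}{|\omega|^2}\,d\omega .\tag{2}$$

Let $Z\ge1$ bound the nuclear charge in every unit ball. For a neutral molecule, $|\hat\rho|\le2ZK$ gives the estimate of [7]:

$$T_J\le C\,Z^2K^2\,2^{-J}.\tag{3}$$

## 3 Uniform Screening

Let $\sigma$ be the uniform probability measure on the unit sphere. Then $P=\sigma*\rho*|u|^{-1}$ is the electrostatic potential, averaged at the atomic scale.

**Theorem 1.** *There is an absolute constant $C$ such that, for every molecule:*

*(i) $I_N\le C$ whenever $N\ge\sum_kz_k$.*

*(ii) Every neutral ground state satisfies*

$$|P(v)|\le C+\sum_{k:\,|v-r_k|<2}\frac{z_k}{|v-r_k|},\qquad v\in\mathbb R^3 .\tag{4}$$

*Proof.* For a point $y$ which is not a nucleus, define the multiplication operators

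$$\varphi(y)=V(y)-\sum_{i=1}^N\frac1{|y-u_i|},\qquad \varphi_1(y)=V(y)-\sum_{i=1}^N\frac1{\max(|y-u_i|,1)} .$$

The first lemma compares a negative test charge with an additional electron.

**Lemma 2.** *For every molecule, every $N\geq 1$ and every such $y$,*

$$\varphi(y)-\sum_{k:\,|y-r_k|<1}\frac{z_k}{|y-r_k|}\ \le\ H_N-E_{N+1}+C .$$

The second compares a positive test charge with a missing electron.

**Lemma 3.** *There is an absolute constant $C_*$ such that, for every molecule, every $N\ge1$ and every such $y$,*

$$H_N-E_N+\varphi_1(y)\ \ge\ \big(2+\min_i|y-u_i|\big)^{-2}-(C_*-I_N)_+ .$$

Both are proved in Appendix A.

Suppose that $N\ge\sum_kz_k$ and $I_N\ge C_*$. A ground state $\Psi$ exists, and Lemma 3 gives $\langle\varphi_1(y)\rangle_\Psi\ge\frac12|y|^{-2}$ for large $|y|$. By Newton's theorem, the mean of $\langle\varphi_1(y)\rangle_\Psi$ over a large sphere $|y|=L$ is at most

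$$\frac{\sum_kz_k-N}{L}+\frac1L\int_{|u|>L}\sigma*\rho_0 .$$

The first term is nonpositive and the second is exponentially small. This contradiction proves (i).

Now let $\Psi$ be a neutral ground state. Then

$$\langle\varphi_1(v)\rangle_\Psi=P(v)+\sum_kz_k\big(|v-r_k|^{-1}-1\big)_+ ,$$

so Lemma 3 gives the lower bound in (4). By (i), $\langle H_N-E_{N+1}\rangle_\Psi=I_{N+1}\le C$. Take the expectation of Lemma 2 and average $y$ over the unit sphere about $v$. Only nuclei with $|v-r_k|<2$ contribute to the sum, each by at most $z_k/|v-r_k|$. This gives the upper bound. $\square$

For $K=1$, part (i) recovers the upper ionization bound of [10]. For molecules it shows that no arrangement of polar groups, however large, can make the ionization energy or the electron affinity large.

## 4 Regression of Coulomb Energies in Large Molecules

### 4.1 Capacity Bound

Let $K_i$ be the number of dyadic cubes of side $2^i$ which contain a nucleus, and set

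$$\Gamma_J=\Big(\sum_{i=0}^J\frac1{2^iK_i}\Big)^{-1}.$$

The layer at distance $2^i$ from the molecule has capacity $O(2^iK_i)$, and $\Gamma_J$ connects these layers in series.

**Theorem 4.** *For every neutral ground state and every $J\ge1$,*

$$T_J\le C\,\Gamma_J+C\,Z^2K\,4^{-J}.$$

*Proof.* Let $a=2^J$ and $X=\bigcup_kB(r_k,2)$. Write $P=P_1+P_2$, with $P_2=P\,\mathbf 1_X$. By (4),

$$\|P_1\|_\infty\le C,\qquad \|P_2\|_2^2\le CK+C\sum_{|r_k-r_l|<4}z_kz_l\le CZ^2K .$$

We have $\hat P=4\pi\hat\sigma\hat\rho\,|\omega|^{-2}$, and $\hat\sigma\ge\frac12$ on the unit ball. Hence (2) gives

$$T_J\le C\int|\omega|^2|\hat P_1|^2e^{-a^2|\omega|^2}d\omega+Ca^{-2}\|P_2\|_2^2 .\tag{5}$$

The integral is a constant multiple of $\langle\mu,g\rangle$, where $\mu=-\Delta P_1$ and $g$ is the convolution of $P_1$ with a Gaussian of width comparable to $a$. In particular, $\|\nabla^mg\|_\infty\le Ca^{-m}$ for $m\le2$.

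The distribution $\mu=4\pi\,\sigma*\rho+\Delta P_2$ is a finite measure plus a compactly supported distribution. It is a nonpositive measure outside $\overline X$, and $\langle\mu,1\rangle=0$ by neutrality. The next lemma, proved in Appendix B.1, separates $X$ from its exterior.

**Lemma 5.** *There is a Schwartz function $0\le\zeta\le1$, equal to $1$ within distance $3$ of the nuclei, such that*

$$\|\Delta\zeta\|_1+a^{-1}\|\nabla\zeta\|_1+a^{-2}\|\zeta\|_1\le C\,\Gamma_J .$$

It follows that

$$|\langle\mu,\zeta g\rangle|\le\|P_1\|_\infty\|\Delta(\zeta g)\|_1\le C\,\Gamma_J .$$

For the exterior part, the sign of $\mu$ and neutrality give

$$|\langle\mu,(1-\zeta)g\rangle|\le\|g\|_\infty\langle-\mu,1-\zeta\rangle=\|g\|_\infty\langle\mu,\zeta\rangle\le C\|\Delta\zeta\|_1\le C\,\Gamma_J .$$

Together with (5), these two bounds prove the theorem. $\square$

Call a molecule *connected with bond length $b\ge1$* if joining all nuclei at distance at most $b$ gives a connected graph.

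**Corollary 6.** *Consider a neutral ground state and $J\ge1$.*

*(i) If the molecule is connected with bond length $b$, then $T_J\le CK\,(b/J+Z^22^{-J/2})$.*

*(ii) If $K_i\le b\,(1+4^{-i}K)$ for all $i\ge0$, then $T_J\le CK\,(b+Z^2)\,2^{-J/3}$.*

*Proof.* (i) A tour of a spanning tree has length at most $2bK$, so $K_i\le Cb(1+2^{-i}K)$. If $K\ge2^{J/2}$, then $2^iK_i\le CbK$ for all $i\le J/2$, and thus $\Gamma_J\le CbK/J$. If $K<2^{J/2}$, use (3).

(ii) If $K\ge2^{2J/3}$, take $i=\lfloor J/3\rfloor$ to get $\Gamma_J\le2^iK_i\le CbK2^{-J/3}$. Otherwise use (3). $\square$

Thus $J=O(b/\epsilon+\log Z)$ gives an error $\epsilon$ per atom for all connected molecules. Condition (ii) covers disks cut from a planar lattice and balls cut from a crystal. No spectral gap is assumed in either case.

### 4.2 Charge Transfer Along a Chain

The slow rate $1/J$ is attained by chains whose two ends attract electrons differently.

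**Theorem 7.** *There is $c>0$, depending only on $c_0$, such that for all large $J$:*

*(i) Some neutral molecule with $Z=1$, connected with bond length $1$, has $T_J\ge cK/J$ in every ground state.*

*(ii) Some neutral molecule with $Z=1$ and charges in $\{\frac14,\frac34\}$ has $T_J\ge cK$ in every ground state.*

*Proof.* Let $L=4^J$, $p=QJ$ and $n=\lfloor L/p\rfloor$, where $Q$ is a large absolute integer. On a line, place *acceptors* of charge $\frac34$ at $p,2p,\dots,np$, and *donors* of charge $\frac14$ at $2L+p,\dots,2L+np$. This is the molecule in (ii), with $K=2n$ and $N=n$.

For (i), fill the remaining integer sites of $[0,3L]$ with equal *spacers* of total charge $1$. Then $K=3L+1$ and $N=n+1$.

Let $\Omega$ be the union of the balls of radius $p/2$ about the acceptors. Appendix B.2 proves that most electrons lie in $\Omega$.

**Lemma 8.** *If $Q$ is large enough, then for all large $J$, every ground state of either molecule satisfies $\int_{\Omega^c}\rho_0\le n/8$.*

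Let $D$ be the distance to the segment $[0,L]$, and set

$$\zeta=\min\Big(1,\ \frac{\big(\log_2(L/D)\big)_+}{J}\Big).$$

This function equals $1$ on $\Omega$ and vanishes at the donors. Lemma 8 therefore gives $\int\zeta\,d\rho\le-n/8$ in both cases. Direct computation gives

$$\|\nabla\zeta\|_2^2\le CL/J,\qquad \|\nabla\zeta\|_\infty\le C2^{-J}/J .$$

Fix a Schwartz function of integral $1$ whose Fourier transform is supported in $|\omega|\le c_0$. Let $\tilde\zeta$ be the convolution of $\zeta$ with its normalized dilate at scale $2^J$. With constants that now depend on $c_0$, we have $\|\tilde\zeta-\zeta\|_\infty\le C/J$. Since $\|\rho\|_1=2N$, the Cauchy–Schwarz inequality and (2) give, for large $J$,

$$\frac n{16}\le\Big|\int\tilde\zeta\,d\rho\Big|\le C\,T_J^{1/2}\,\|\nabla\zeta\|_2 .$$

Hence $T_J\ge cn^2J/L$. Because $n\sim L/(QJ)$, this is at least $cK/J$ in case (i) and at least $cK$ in case (ii). $\square$

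## 5 Conclusion

For exact ground states of connected molecules, the largest wavelet scale in a Coulomb energy regression can be fixed independently of the number of atoms. The worst case error per atom has order $1/J$. Its leading constant does not depend on the nuclear charges, and hence not on the number of core electrons.

Theorem 7 uses fractional charges, and its connected example uses charges that tend to zero. We have not proved that $1/J$ remains optimal for integer charges. The results concern the coarse scales of the Coulomb term, and do not address its fine scales or the exchange-correlation energy.

## Appendix A. Screening Lemmas from Section 3

Both proofs add the smallest constant which makes a family of operators nonnegative. Localizing and averaging then shows that this constant cannot be large.

### A.1 Proof of Lemma 2

Translate the point in the lemma to the origin. For $|y|<1$, let $\tilde\varphi(y)$ be $\varphi(y)$ without the nuclei lying in the open unit ball. For a small absolute constant $\tau$, define the Keller–Osserman type barrier $\beta(y)=\tau^{-11/4}(1-|y|^2)^{-10}$, and set

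$$\mathcal A(y)=H_N-E_{N+1}-\tilde\varphi(y)+\beta(y)+h .$$

Here $h$ is the least real number such that $\mathcal A(y)\ge0$ for all $|y|<1$. It is finite, because $H_N\ge E_{N+1}$ and $\tilde\varphi(y)\le\sum_kz_k/(1-|y|)$. If $h\le0$, the lemma follows at $y=0$. Suppose that $h>0$.

Fix $y$, and put $t=1-|y|^2$ and $r=\tau t^4$, so that $\beta(y)=\tau^{-1/4}r^{-5/2}$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Define

$$n=\sum_i\chi\big((u_i-y)/r\big)^2,\qquad w=(1-n)_+,\qquad F=\tfrac12w^3,\qquad\theta=\sqrt{1-F^2}.$$

Since $|\nabla n|^2\le Cn/r^2$, we have $|\nabla F|^2+|\nabla\theta|^2\le Cr^{-2}w^4$.

The state $F\Psi$ has no electron in $B(y,r)$. Take its antisymmetric product with a normalized radial orbital supported in that ball, with kinetic energy $Cr^{-2}$. The supports are disjoint, so there is no exchange term. By Newton's theorem, the potential energy of the new electron is at most $-\tilde\varphi(y)$. The product has energy at least $E_{N+1}\|F\Psi\|^2$, so

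$$\langle\mathcal A(y)\rangle_{F\Psi}\ge\big(\beta(y)-Cr^{-2}\big)\|F\Psi\|^2\ge\tfrac12\beta(y)\|F\Psi\|^2 .$$

For $\theta\Psi$, average the inequality $\mathcal A(y')\ge0$ over the sphere $|y'-y|=4r$. The mean of $\tilde\varphi$ exceeds $\tilde\varphi(y)$ by

$$\sum_i\Big(\frac1{|y-u_i|}-\frac1{4r}\Big)_+\ge\frac n{4r}.$$

The mean of $\beta$ exceeds $\beta(y)$ by at most $C\tau^{-11/4}r^2t^{-12}=C\tau^{1/4}/r$. Therefore

$$\langle\mathcal A(y)\rangle_{\theta\Psi}\ge r^{-1}\big\langle n/4-C\tau^{1/4}\big\rangle_{\theta\Psi}.$$

Combine the two bounds with (1), using $\theta^2\ge\frac34$. With $q=w^2r^{-1/2}$, we obtain

$$r\,\mathcal A(y)\ \ge\ \tfrac3{16}n+\tfrac18\tau^{-1/4}q^3-Cq^2-C\tau^{1/4}\ \ge\ \tfrac3{16}n+\tfrac1{16}\tau^{-1/4}q^3-C\tau^{1/4}.$$

Every configuration has $n\ge\frac12$ or $q\ge\frac14$. For small $\tau$, the right side is thus at least $\frac1{20}$. Since $r\le1$, we get $\mathcal A(y)\ge\frac1{20}$ for all $y$, which contradicts the minimality of $h$. $\square$

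### A.2 Proof of Lemma 3

For a unit vector $e$, the mean of $|w-e|^{-2}$ over the ball $|w|<1$ is $\frac32$. Fix $\delta<\frac1{30}$ so small that

$$\operatorname{avg}_{|w|<1}\big(|w-e|+26\delta\big)^{-2}\ge\tfrac54 .\tag{6}$$

Five absolute parameters $\Lambda$, $M_0$, $M$, $s_0$, $C_*$ are chosen below, in this order, with $M$ an integer. The constants $C$, $c$, $C_0$, $C_1$, $\kappa$ depend on none of them.

**A local length scale.** For $v\in\mathbb R^3$, let $\ell_m(v)$ be the distance to the $m$-th nearest electron, which is infinite if $m>N$. Let $\ell_{\rm n}(v)$ be the least $t$ such that $t\,\rho_{\rm n}(\overline B(v,t))\ge M_0$. Define

$$\ell(v)=\min\big\{\ell_{\rm n}(v),\ \ell_M(v),\ \max(\ell_1(v),s_0)\big\},\qquad R(y)=\min_v\big(|y-v|+2\ell(v)\big).$$

Both functions are $1$-Lipschitz in space and symmetric in the electrons. Moreover, $R$ is $2$-Lipschitz in $(u_1,\dots,u_N)$, and

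$$\ell(y)\le R(y)\le|y-u_i|+2s_0\qquad\text{for all } i.\tag{7}$$

Fix $y$, write $R=R(y)$, and let $\mathcal B=B(y,(1-\delta/2)R)$. On $\mathcal B$ we have $\ell\ge\delta R/4$. Covering $\mathcal B$ with open balls of this radius, centered in $\mathcal B$, shows that it contains $n\le C_0M$ electrons and a nuclear charge at most $C_0M_0/R$.

If some $u_i$ lies in $\mathcal B$, then $\delta R/4\le\ell(u_i)\le s_0$. We set $s_0=\delta/(4C_0M)<1$. In all cases, then,

$$n\le C_0M,\qquad nR\le1,\qquad\rho_{\rm n}(\mathcal B)\le C_0M_0/R .\tag{8}$$

**The maximum principle.** Define

$$\Phi(y)=V(y)-\sum_i\frac1{\max(|y-u_i|,\ \delta R(y)/4)},\qquad U(y)=\Phi(y)-\Lambda R(y)^{-2},$$

$$\mathcal A(y)=H_N-E_N+U(y)+h .$$

By (7), $\varphi\le\Phi\le\varphi_1$. Let $h$ be the least number $h\ge(C_*-I_N)_+$ such that $\mathcal A(y)\ge0$ for all $y$ other than the nuclei.

Such a number exists if $M\ge32\Lambda$. Indeed, $U\ge-4N/(\delta R)-\Lambda R^{-2}$, and by (7),

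$$R^{-2}\le s_0^{-2}+\Big(\sum_kz_k/M_0\Big)^2+M^{-1}\sum_i|y-u_i|^{-2}.$$

Hardy's inequality then bounds $-U$ by half the kinetic energy plus a constant. This constant depends on the molecule and on $N$, but not on $y$.

We shall prove that

$$\mathcal A(y)\ge R(y)^{-2}\qquad\text{for all }y.\tag{9}$$

This implies the lemma. If $h>(C_*-I_N)_+$, there are points and normalized states along which $\langle\mathcal A(y)\rangle\to0$. By (9), $\langle R^{-2}\rangle\to0$, so $\liminf\langle U(y)\rangle\ge0$. Then $\liminf\langle\mathcal A(y)\rangle\ge h>0$, a contradiction. Hence $h=(C_*-I_N)_+$, and the lemma follows from $\Phi\le\varphi_1$, (7) and $\Lambda\ge1$.

**Fixing the scale.** It suffices to test (9) on smooth, compactly supported antisymmetric functions which vanish near the sets $u_i=u_j$. These sets have codimension three, so such functions form a form core. On their supports, $R$ is bounded above and away from zero.

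Apply (1) with a smooth partition of unity in $\log R$. At a cost $CR^{-2}$, we may assume that there is a number $s$ such that

$$(1-2\delta)R<s<(1-\delta)R\qquad\text{on the support of }\Psi .$$

Let $B=B(y,s)\subset\mathcal B$.

If $u_i\notin\mathcal B$, its contribution to $\Phi(y')$ is $-|y'-u_i|^{-1}$ for all $y'\in B$, because $R(y')\le2R$. This contribution is harmonic in $B$. If $u_i\in\mathcal B$, its contribution is nonpositive everywhere, and is at least $-4/(\delta R)$ at $y$. Since $nR\le1$,

$$U(y)-\operatorname{avg}_BU\ \ge\ G+\Lambda\big(\operatorname{avg}_BR^{-2}-R^{-2}\big)-CR^{-2},\tag{10}$$

where $G=V(y)-\operatorname{avg}_BV\ge0$.

**Removing an electron.** Let $0\le\chi\le1$ equal $1$ on $\overline B(y,(1-4\delta)s)$ and be supported in $B(y,(1-2\delta)s)$. Let $\eta$ be a radial probability density supported in $B(0,\delta s)$. Both are rescalings of fixed smooth profiles. For $y'\in B$, set

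$$F_j=(\kappa/M)^{1/2}\chi(u_j),\qquad \theta_{y'}^2=\frac1{|B|}-\sum_jF_j^2\,\eta(y'-u_j),\qquad\Pi=\sum_jF_j^2 .$$

By (8), at most $C_0M$ electrons lie in $B$. Thus for small $\kappa$ we have $\theta_{y'}^2\ge1/(2|B|)$ on the support of $\Psi$. The same count gives

$$\int_B\theta_{y'}^2\,dy'+\Pi=1,\qquad \int_B|\nabla\theta_{y'}|^2\,dy'+\sum_j|\nabla F_j|^2\le Cs^{-2}.$$

For each fixed configuration, the definition of $\theta_{y'}$ also gives the exact identity

$$\operatorname{avg}_BU=\int_B\theta_{y'}^2\,U(y')\,dy'+\sum_jF_j^2\,(\eta*U)(u_j).$$

Each $\theta_{y'}\Psi$ is antisymmetric, so $\langle\mathcal A(y')\rangle_{\theta_{y'}\Psi}\ge0$. Formula (1) therefore yields

$$\langle\operatorname{avg}_B\mathcal A\rangle_\Psi\ge\sum_j\big\langle H_N-E_N+h+(\eta*U)(u_j)\big\rangle_{F_j\Psi}-Cs^{-2}\|\Psi\|^2 .\tag{11}$$

The function $F_j\Psi$ is antisymmetric in the electrons other than $j$. On such functions,

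$$H_N\ge E_{N-1}-\tfrac12\Delta_j-W_j,\qquad W_j=V(u_j)-\sum_{i\ne j}|u_i-u_j|^{-1}.$$

Let $V_B$ be the potential of the nuclei in $B$. We have $\Phi\ge\varphi$, and $R(y')\ge\delta R$ for $y'\in B$. On the support of $F_j\Psi$, Newton's theorem thus gives

$$(\eta*U)(u_j)\ge W_j-V_B(u_j)-Cs^{-1}-C\Lambda s^{-2}.$$

The term $Cs^{-1}$ is the contribution of electron $j$ itself. It is at most $Cs^{-2}$, since $n\ge1$ forces $R\le1$. The hydrogen bound, convexity and (8) give

$$-\tfrac14\Delta-V_B\ge-\rho_{\rm n}(B)^2\ge-CM_0^2s^{-2}.$$

The term $W_j$, which carries all the long range interactions, cancels. With $C_2=C(\Lambda+M_0^2)$, the sum in (11) is at least

$$\tfrac14\sum_j\|\nabla_j(F_j\Psi)\|^2+\big\langle\Pi\,(I_N+h-C_2s^{-2})\big\rangle_\Psi .$$

We now use the Pauli principle. The one-particle density matrix of $\Psi$ is bounded by $\|\Psi\|^2$, and remains so after multiplication by $\chi$ on both sides. On a cube of side $2s$, the negative Dirichlet eigenvalues of $-\frac14\Delta-\lambda s^{-2}$ sum to at least $-C\lambda^{5/2}s^{-2}$. Take $\lambda=M^{2/5}$ and multiply by $\kappa/M$:

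$$\tfrac14\sum_j\|\nabla_j(F_j\Psi)\|^2\ge s^{-2}\big\langle M^{2/5}\,\Pi-C\big\rangle_\Psi .$$

Add (10) and (11), and include the cost of fixing the scale. It follows that (9) holds provided every configuration satisfies

$$G+\Lambda\big(\operatorname{avg}_BR^{-2}-R^{-2}\big)+\Pi\Big(C_*+(M^{2/5}-C_2)s^{-2}\Big)\ \ge\ C_1R^{-2}.\tag{12}$$

Here we used $I_N+h\ge C_*$, and $C_1\ge1$ is independent of the five parameters.

**Choosing the parameters.** We will have $M^{2/5}\ge C_2$, so the first and third terms of (12) are nonnegative. Let $v$ attain the minimum which defines $R(y)$.

Suppose first that $2\ell(v)\le12\delta R$, and let $e$ be the direction of $v-y$. For $y'=y+sw\in B$,

$$R(y')\le|y'-v|+2\ell(v)\le R\,\big(|w-e|+26\delta\big).$$

By (6), the second term of (12) is at least $\frac14\Lambda R^{-2}$. We choose $\Lambda=4C_1$.

Otherwise $|y-v|+\ell(v)=R-\ell(v)\le(1-6\delta)R\le(1-4\delta)s$, so $\chi=1$ on the ball $\overline B(v,\ell(v))$. The second term of (12) is at least $-4C_1R^{-2}$. It remains to show that one of the other two is at least $5C_1R^{-2}$. There are three cases.

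1. If $\ell(v)=\ell_{\rm n}(v)$, that ball contains a nuclear charge at least $M_0/R$, all within distance $(1-4\delta)s$ of $y$. Newton's theorem gives $G\ge cM_0R^{-2}$. We choose $M_0=5C_1/c$, which fixes $C_2$.
2. If $\ell(v)=\ell_M(v)$, the ball contains $M$ electrons, so $\Pi\ge\kappa$. We choose $M\ge32\Lambda$ such that $\kappa(M^{2/5}-C_2)\ge5C_1$, which fixes $s_0$.
3. If $\ell(v)=\max(\ell_1(v),s_0)$, the ball contains an electron, so $\Pi\ge\kappa/M$. Also $R\ge s_0$. We choose $C_*=5C_1M/(\kappa s_0^2)$.

This proves (12), and hence the lemma. $\square$

## Appendix B. Regression Lemmas from Section 4

### B.1 Proof of Lemma 5

Let $d$ be the distance to the nuclei, and let $\mathcal E(\xi)=\int|\nabla\xi|^2+a^{-2}\xi^2$. For $0\le i\le J$, let $\xi_i$ equal $1$ where $d\le2^{i+3}$, vanish where $d\ge2^{i+4}$, and be affine in $d$ in between. Its support has volume at most $C8^iK_i$.

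Set $\xi=\sum_it_i\xi_i$ with $t_i=\Gamma_J/(2^iK_i)$, so that $\sum_it_i=1$. The gradients of the $\xi_i$ have essentially disjoint supports. Hence

$$\|\nabla\xi\|_2^2\le C\sum_it_i^2\,2^iK_i=C\,\Gamma_J,\qquad a^{-1}\|\xi\|_2\le C\sum_i2^{i-J}t_i(2^iK_i)^{1/2}\le C\,\Gamma_J^{1/2}.$$

Let $\zeta_0$ minimize $\mathcal E$ among $H^1$ functions which are at least $1$ on $\{d<4\}$. By truncation, $0\le\zeta_0\le1$. The variational inequality shows that $\nu=(-\Delta+a^{-2})\zeta_0$ is a nonnegative measure supported in $\{d\le4\}$. Since $\xi=1$ near this set,

$$\nu(\mathbb R^3)=\int\xi\,d\nu\le\mathcal E(\zeta_0)^{1/2}\mathcal E(\xi)^{1/2}\le\mathcal E(\xi)\le C\,\Gamma_J .$$

Now $\zeta_0=Y*\nu$, where $Y(u)=e^{-|u|/a}/(4\pi|u|)$ satisfies $\|Y\|_1=a^2$ and $\|\nabla Y\|_1=2a$. Also $\Delta\zeta_0=a^{-2}\zeta_0-\nu$. Convolving $\zeta_0$ with a smooth probability density supported in the unit ball gives $\zeta$. $\square$

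### B.2 Proof of Lemma 8

Let $f$ be the ground state energy, including the nuclear repulsion. All terms $o(\cdot)$ refer to $J\to\infty$ with $Q$ fixed. Each spacer has charge at most $1/L$.

For an upper bound, put one electron on each acceptor, in the hydrogenic ground state cut off radially at distance $p/3$. Each has energy $-\frac9{32}+o(1)$. If $N=n+1$, use $E_{n+1}\le E_n$.

The orbitals have disjoint supports. By Newton's theorem, the filled acceptors and the donors interact as point charges $\mp\frac14$, with total energy at most $Cn(\log L)/p\le Cn/Q$. The repulsions involving spacers add at most $CN(\log L)/L$. Therefore

$$f\le n\big(-\tfrac9{32}+C/Q+o(1)\big).\tag{13}$$

For a lower bound, let $Y(u)=e^{-|u|/\sqrt p}/|u|$. The kernel $|u|^{-1}-Y(u)$ is positive definite, with value $p^{-1/2}$ at the origin. Its contribution to the total interaction is thus at least $-Np^{-1/2}$. Dropping the repulsive terms involving $Y$, the Hamiltonian with nuclear repulsion is bounded below by

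$$\sum_j\Big(-\tfrac12\Delta_j-\sum_kz_kY(u_j-r_k)\Big)-o(n).$$

The spacers create a potential at most $L^{-1}(d^{-1}+C\log L)$, where $d$ is the distance to the nearest site. By Hardy's inequality near each site, this is at most $o(1)(1-\Delta)$. At any point, the acceptors and donors at distance more than $p/4$ contribute $o(1)$ in total.

Apply the one-particle IMS formula, with cutoffs equal to $1$ within $p/4$ of an acceptor or donor and supported within $p/2$ of it. The localization error is $O(p^{-2})$. The hydrogen bound $-z^2/2$ then shows that the one-particle operator is at least

$$-\tfrac9{32}\mathbf 1_\Omega-\tfrac1{32}\mathbf 1_{\Omega^c}-o(1).$$

Hence

$$f\ge-\tfrac9{32}n+\tfrac14\int_{\Omega^c}\rho_0-o(n).$$

Comparison with (13) gives $\int_{\Omega^c}\rho_0\le n\,(C/Q+o(1))$, which proves the lemma. $\square$

## References

[1] R. Benguria and E. H. Lieb, The most negative ion in the Thomas–Fermi–von Weizsäcker theory of atoms and molecules, *J. Phys. B* 18 (1985).

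[2] X. Blanc and M. Lewin, Existence of the thermodynamic limit for disordered quantum Coulomb systems, *J. Math. Phys.* 53 (2012).

[3] I. Catto, C. Le Bris and P.-L. Lions, *The Mathematical Theory of Thermodynamic Limits: Thomas–Fermi Type Models*, Oxford University Press, 1998.

[4] L. Chen and Y. Wu, A complete resolution of the ionization conjecture in molecular Thomas–Fermi–Dirac–von Weizsäcker theory, arXiv:2610.09997.

[5] F. J. Dyson and A. Lenard, Stability of matter I and II, *J. Math. Phys.* 8 (1967) and 9 (1968).

[6] G. M. Graf and D. Schenker, On the molecular limit of Coulomb gases, *Comm. Math. Phys.* 174 (1995).

[7] M. Hirn, S. Mallat and N. Poilvert, Wavelet scattering regression of quantum chemical energies, *Multiscale Model. Simul.* 15 (2017); arXiv:1605.04654.

[8] E. H. Lieb and J. L. Lebowitz, The constitution of matter: existence of thermodynamics for systems composed of electrons and nuclei, *Adv. Math.* 9 (1972).

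[9] E. H. Lieb and R. Seiringer, *The Stability of Matter in Quantum Mechanics*, Cambridge University Press, 2010.

[10] OpenAI, Uniform excess charge for Coulomb molecules and the outer radius of neutral atoms, preprint, September 2026, github.com/openai/math.

[11] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV*, Academic Press, 1978.

[12] L. A. Seco, I. M. Sigal and J. P. Solovej, Bound on the ionization energy of large atoms, *Comm. Math. Phys.* 131 (1990).

[13] J. P. Solovej, Universality in the Thomas–Fermi–von Weizsäcker model of atoms and molecules, *Comm. Math. Phys.* 129 (1990).

[14] J. P. Solovej, The ionization conjecture in Hartree–Fock theory, *Ann. of Math.* 158 (2003).

[15] E. Thoma, Overcrowding and separation estimates for the Coulomb gas, *Comm. Pure Appl. Math.* 77 (2024).
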